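\documentclass{article}

\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DT}{\Delta_\Theta}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\regret}{\operatorname{Regret}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Frozen Mixtures, Constant Regret, and Tsallis Updating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A $\Phi$-mixable loss \citep{Reid2014} gives every mixture of experts a loss
guarantee in every round, even if the mixture is never updated. We ask whether
a player can have constant regret against the best such guarantee in
hindsight. For log loss and Shannon entropy this is the universal portfolio
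problem, where regret grows with the horizon. We show that the growth
disappears, for every entropy, once the learning rate is a fraction $\gamma<1$
of its critical value. With $k$ experts the worst-case minimax regret is then
$(C_\gamma+o(1))k^\gamma$ for an explicit constant $C_\gamma$, and it is
attained by updating with the Tsallis entropy of order $1-\gamma$. We also
find how the regret diverges as $\gamma\to1$, and its order for a general
class of separable entropies.
\end{abstract}

\section{Introduction}

An aggregating algorithm does two things. It turns a mixture of experts into a
prediction, and it updates the mixture. Mixability, in the classical form of
\citet{Vovk1998} and in the generalised form of \citet{Reid2014}, concerns only
the first step. It therefore also gives a guarantee to a forecaster who picks
one mixture and keeps it forever. We call such a mixture \emph{frozen}. The
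best guarantee held by a frozen mixture is never worse than the loss of the
best expert, and it can be better by an amount linear in the number of rounds.
Can a player have constant regret against this stronger benchmark?

More precisely, let $\alpha$ be the vector of the experts' losses in one round
and let $D_\Phi$ be the Bregman divergence of an entropy $\Phi$. The guarantee
that $\Phi$-mixability gives to a mixture $\nu$ is
\begin{equation}\label{eq:M}
	M_\Phi(\nu,\alpha) := \inf_{\xi}\ \inner{\xi,\alpha}+D_\Phi(\xi,\nu),
\end{equation}
where $\xi$ ranges over mixtures. If $H$ is Shannon entropy and
$\Phi=-H/\gamma$, then
\begin{equation}\label{eq:tempered}
	M_\Phi(\nu,\alpha)=-\frac1\gamma\log\sum_\theta\nu_\theta
	e^{-\gamma\alpha_\theta}.
\end{equation}
For log loss with $k$ experts and $T$ rounds, the two ends of this family are
classical, and we fill in the range between them.
\begin{center}
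\begin{tabular}{llll}
	\toprule
	Rate & Benchmark & Scheme & Regret bound\\
	\midrule
	$\gamma\to0$ & best expert & Bayesian updating & $\log k$\\
	$0<\gamma<1$ & best frozen mixture & Tsallis updating
		& $(C_\gamma+o(1))k^\gamma$\\
	$\gamma=1$ & best linear pool & universal portfolio
		& $\frac{k-1}2\log T+O(1)$\\
	\bottomrule
\end{tabular}
\end{center}
The middle row does not depend on $T$, and its constant is optimal. It also
gives a role to entropies other than Shannon's, which are known to give no
improvement when the benchmark is the best expert \citep{Mhammedi2018}.

\subsection{Prediction With Expert Advice and Frozen Mixtures}

Let $X$ be a finite set of outcomes, let $\Theta=\{1,\dots,k\}$ be the set of
experts, where $k\ge2$, and let $\DT$ be the simplex of mixtures. A loss $\ell$
charges $\ell_x(p)\in\R$ for the prediction $p$ when the outcome is $x$. In
round $t$ the experts announce predictions $p^t_\theta$, the player announces
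$p^t$, and an outcome $x^t$ is revealed. We write
$\alpha^t_\theta:=\ell_{x^t}(p^t_\theta)$.

An \emph{entropy} is a continuous convex function $\Phi:\DT\to\R$ that is
differentiable on the relative interior $\ri\DT$. Its divergence is
$D_\Phi(\xi,\nu)=\Phi(\xi)-\Phi(\nu)-\inner{\nabla\Phi(\nu),\xi-\nu}$ for
$\nu\in\ri\DT$. In particular $D_{-H}=\KL$.

\begin{definition}[\citealp{Reid2014}]
	The loss $\ell$ is \emph{$\Phi$-mixable} if, for every $\nu\in\ri\DT$ and
	all predictions $(p_\theta)$, some prediction $p$ satisfies
	$\ell_x(p)\le M_\Phi(\nu,(\ell_x(p_\theta))_\theta)$ for all $x\in X$. It is
	\emph{$\eta$-mixable} if this holds for $\Phi=-H/\eta$.
\end{definition}

The quantity we study is the regret against frozen mixtures,
\[
	\regret^T_\Phi:=\sum_{t=1}^T\ell_{x^t}(p^t)
	-\inf_{\nu\in\ri\DT}\sum_{t=1}^TM_\Phi(\nu,\alpha^t).
\]
Since $M_\Phi(\nu,\alpha)\le\inner{\nu,\alpha}$, it is at least the regret to
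the best expert. Bayesian updating does not control it. The log loss of the
Bayes mixture is never below that of the best expert. But if two experts take
turns to beat each other by a fixed amount, the sum of \eqref{eq:tempered} at
$\nu=(\frac12,\frac12)$ is below both of their losses by a multiple of $T$.

\subsection{Contributions}

For $\gamma\in(0,1)$ define
\[
	\beta:=\frac1{1-\gamma},
	\qquad
	C_\gamma:=\frac1\gamma\,\max_{z>0}\frac{\log(1+z)}{z^{1-\gamma}}.
\]
For example, $C_{1/2}\approx1.61$. Our first result answers the question.

\begin{theorem}\label{thm:main}
	Let $\ell$ be $\eta$-mixable and let $\Phi$ be an entropy such that
	$\gamma\eta\Phi+H$ is convex, where $0<\gamma<1$. For each
	$\delta\in(0,1)$ there is a strategy that guarantees, for all $T$, all
	expert predictions and all outcomes,
	\[
		\regret^T_\Phi\le\frac1\eta\left[
		\frac{C_\gamma}{1-\delta}\,(k^\gamma-1)
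		+\beta\Bigl(\frac\beta\delta\Bigr)^{\beta}\log k\right].
	\]
\end{theorem}

\citet{Mhammedi2018} proved, under smoothness assumptions, that $\ell$ is
$\Phi$-mixable exactly when $\eta_\ell\Phi+H$ is convex, where $\eta_\ell$ is
the largest $\eta$ for which $\ell$ is $\eta$-mixable. In their setting our
hypothesis therefore says just that $\ell$ is $\gamma\Phi$-mixable. So any
multiplicative slack in $\Phi$-mixability gives constant regret against all
frozen mixtures. The strategy stores one mixture and solves one convex problem
per round.

Our lower bounds need only log loss on two outcomes, which is $1$-mixable. For
that game let $R_k(\Phi)$ be the infimum of the numbers $R$ such that some
strategy guarantees $\regret^T_\Phi\le R$ for all $T$.

\begin{theorem}\label{thm:sharp}
	\textup{(a)} For fixed $\gamma\in(0,1)$, as $k\to\infty$,
	\[
		R_k(-H/\gamma)=(C_\gamma+o(1))\,k^\gamma.
	\]
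	\textup{(b)} For fixed $k$, as $\gamma\to1$,
	\[
		R_k(-H/\gamma)=(k-1)\log\frac1{1-\gamma}+O(1).
	\]
\end{theorem}

Finally we determine how the regret depends on the entropy. Let
$\Phi(\mu)=\sum_\theta\phi(\mu_\theta)$, where $\phi$ is continuous on $[0,1]$
and $C^2$ on $(0,1]$, and $\phi(0)=0$. For $t\ge0$ let
$\sigma(t):=e^{-t}\phi''(e^{-t})$. This is the curvature of $\Phi$ relative to
Shannon entropy at weight $e^{-t}$. For $\gamma,\tau\in(0,1)$, call $\Phi$
\emph{$(\gamma,\tau)$-regular} if $\sigma(0)\ge1/\gamma$, $\sigma$ is
nondecreasing, and $e^{-\tau t}\sigma(t)$ is nonincreasing. For such an entropy
put
\begin{equation}\label{eq:N}
	\Lambda(t):=\int_0^t\sigma=\phi'(1)-\phi'(e^{-t}),
	\qquad
	N(z):=\exp\Lambda^{-1}(z)\quad(z\ge0).
\end{equation}

\begin{theorem}\label{thm:general}
	If $\Phi$ is $(\gamma,\tau)$-regular, then for all $k\ge2$
	\[
		R_k(\Phi)\asymp\int_0^{\log k}N(z)\,dz,
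	\]
	where the implied constants depend only on $\gamma$ and $\tau$.
\end{theorem}

For $\Phi=-H/\gamma$ the integral is $(k^\gamma-1)/\gamma$. For the Tsallis
entropy $\phi(u)=-2u^{1-\tau}/(\tau(1-\tau))$ we have
$N(z)=(1+\tau z/2)^{1/\tau}$, so the minimax regret has order
$(\log k)^{1+1/\tau}$. The upper bounds in Theorems~\ref{thm:sharp}
and~\ref{thm:general} hold for every $1$-mixable loss.

\subsection{Related Work}

Generalised mixability and the quantity \eqref{eq:M} come from
\citet{Reid2014,Reid2015}. Their bound applies to every mixture, but it charges
the mixture its expected loss $\inner{\nu,\alpha}$, so the best mixture is a
single expert. \citet{Mhammedi2018} showed that Shannon entropy gives the best
bound of that kind.

The benchmark \eqref{eq:tempered} with $\gamma=1$ is that of
\citet{Cover1991}. The minimax regret of the portfolio game is
$\frac{k-1}2\log T+O(1)$ \citep{Ordentlich1998}, and regret $O(k\log T)$ can be
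achieved efficiently \citep{Jezequel2022}. Since \eqref{eq:tempered} is
nonincreasing in $\gamma$, these results give $O(k\log T)$ for our problem.
We know of no earlier bound for it that is independent of $T$ and allows
unbounded losses.

The closest idea is $Q$-aggregation \citep{Dai2012,Lecue2014}. In statistical
settings with strongly convex losses, it charges a mixture something between
its expected loss and the loss of its mean prediction, and it obtains rates
logarithmic in $k$. \citet{Hoeven2022} exploit a related variance term online.
Theorem~\ref{thm:sharp} shows that for log loss the price of the intermediate
benchmark \eqref{eq:tempered} is a power of $k$.

Several of our tools are standard. Implicit updates go back to
\citet{Kivinen1997}, and we analyse them with the three-point identity of
\citet{Chen1993}. Tsallis regularisers are familiar from bandit problems
\citep{Audibert2009}. Lemma~\ref{lem:renyi} starts from the variational formula
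for R\'enyi divergence \citep{Erven2014}, and the lower bounds use the sum of
\citet{Shtarkov1987}. The new ingredients are the divergence inequalities of
\S\ref{sec:complement} and the expert strategies that match them.

\section{Complementary Entropies}\label{sec:complement}

A $1$-mixable loss is $\Phi$-mixable whenever $\KL\le D_\Phi$. That inequality
compares two divergences measured from the same mixture. In our problem the
player and the benchmark hold different mixtures, and we use a second entropy
to pay for the distance between them. This leads to a triangle inequality with
a different divergence on each side.

\subsection{Preliminaries}

Replacing $(\ell,\Phi)$ by $(\eta\ell,\eta\Phi)$ multiplies the regret by
$\eta$, so from now on $\eta=1$.

A \emph{regulariser} is an entropy $\Psi(\mu)=\sum_\theta\psi(\mu_\theta)$,
where $\psi$ is continuous and convex on $[0,1]$, is $C^2$ on $(0,1]$, and has
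$\psi'(u)\to-\infty$ as $u\to0$. Then
$D_\Psi(\nu,\mu)=\sum_\theta d_\psi(\nu_\theta,\mu_\theta)$, where
\[
	d_\psi(w,u):=\psi(w)-\psi(u)-\psi'(u)(w-u)=\int_u^w(w-v)\psi''(v)\,dv.
\]
For $\psi(u)=u\log u$ we write $d_\psi$ as $\kl(w,u)=w\log(w/u)-w+u$.

Let $f(r):=r^\beta-1-\beta(r-1)\ge0$ for $r\ge0$. If $r_0\ge1$, then
\begin{equation}\label{eq:small}
	\frac{u\,f(w/u)}{\beta-1}\le\beta r_0^{\beta-1}\kl(w,u)
	\qquad\text{whenever } w/u\le r_0.
\end{equation}
Indeed, $f(r)/(\beta-1)$ and $r\log r-r+1$ both vanish with their first
derivatives at $r=1$, and their second derivatives are $\beta r^{\beta-2}$ and
$1/r$.

\subsection{The Triangle Inequality}

\begin{definition}\label{def:complement}
	A regulariser $\Psi$ \emph{complements} an entropy $\Phi$ if there is a
	jointly convex, lower semicontinuous $K:\DT\times\DT\to[0,\infty]$ that
	vanishes on the diagonal, satisfies $K\le D_\Phi$ on $\DT\times\ri\DT$, and
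	obeys
	\begin{equation}\label{eq:triangle}
		\KL(\xi,\mu)\le K(\xi,\nu)+D_\Psi(\nu,\mu)
		\qquad(\xi,\nu\in\DT,\ \mu\in\ri\DT).
	\end{equation}
\end{definition}

The minorant $K$ is needed because $D_\Phi$ may fail to be jointly convex.

No multiple of $-H$ complements $-H/\gamma$. To see this, take $k=2$,
$\xi=(1,0)$, $\mu_1=u$ and $\nu_1=eu^\gamma$. Then \eqref{eq:triangle} requires
$D_\Psi(\nu,\mu)\ge1/\gamma$, whereas $\KL(\nu,\mu)\to0$ as $u\to0$. This
example forces $|\psi'(u)|$ to grow at least like $u^{-\gamma}$, which suggests
$\psi(u)=-u^{1-\gamma}$. To confirm the suggestion we first reduce
\eqref{eq:triangle} to a scalar inequality.

\begin{lemma}\label{lem:renyi}
	For $w\in[0,1]$ and $u\in(0,1]$ let
	\[
		\rho(w,u):=\frac{\log\bigl(1+uf(w/u)\bigr)}{\beta-1}.
	\]
	If a regulariser satisfies $d_\psi\ge\rho$, then it complements every
	entropy $\Phi$ for which $\gamma\Phi+H$ is convex. Moreover,
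	\begin{equation}\label{eq:large}
		\rho(ru,u)\le(1-\gamma)C_\gamma\,u^{1-\gamma}r\qquad(r\ge1).
	\end{equation}
\end{lemma}
\begin{proof}
	Take $K=\KL/\gamma$. Convexity of $\gamma\Phi+H$ gives $K\le D_\Phi$. If
	$K(\xi,\nu)$ is finite, Jensen's inequality gives
	\[
		\KL(\xi,\mu)-\frac1\gamma\KL(\xi,\nu)
		=\frac1{\beta-1}\sum_{\theta:\,\xi_\theta>0}\xi_\theta
			\log\frac{\nu_\theta^\beta\mu_\theta^{1-\beta}}{\xi_\theta}
		\le\frac1{\beta-1}\log\sum_\theta\nu_\theta^\beta\mu_\theta^{1-\beta}.
	\]
	The last sum equals $1+\sum_\theta\mu_\theta f(\nu_\theta/\mu_\theta)$.
	Since $z\mapsto\log(1+z)$ is subadditive on $[0,\infty)$, the right-hand
	side is at most $\sum_\theta\rho(\nu_\theta,\mu_\theta)\le D_\Psi(\nu,\mu)$.

	For \eqref{eq:large}, use $f(r)\le r^\beta$, the bound
	$\log(1+z)\le\gamma C_\gamma z^{1-\gamma}$, and
	$\gamma/(\beta-1)=1-\gamma$.
\end{proof}

The first regulariser is a Tsallis entropy plus a Shannon term.

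\begin{lemma}\label{lem:tsallis}
	For $\delta\in(0,1)$, the function
	\[
		\psi(u)=-\frac{C_\gamma}{1-\delta}\,u^{1-\gamma}
		+\beta\Bigl(\frac\beta\delta\Bigr)^\beta u\log u
	\]
	satisfies $d_\psi\ge\rho$.
\end{lemma}
\begin{proof}
	Both terms of $\psi$ are convex, so it suffices that the divergence of one
	of them is at least $\rho(w,u)$. Let $r=w/u$ and
	$r_0=(\beta/\delta)^{1/\gamma}$, so that
	$r_0^{\beta-1}=(\beta/\delta)^\beta$. If $r\le r_0$, the second term
	suffices by \eqref{eq:small} and $\log(1+z)\le z$. If $r>r_0$, the
	divergence of $-u^{1-\gamma}$ is
	\[
		u^{1-\gamma}\bigl[(1-\gamma)r+\gamma-r^{1-\gamma}\bigr]
		\ge(1-\gamma)u^{1-\gamma}r\,(1-\beta r^{-\gamma})
		\ge(1-\delta)(1-\gamma)u^{1-\gamma}r,
	\]
	so the first term suffices by \eqref{eq:large}.
\end{proof}

For $\gamma$ close to $1$ we need a regulariser with less curvature at
moderate weights.

\begin{lemma}\label{lem:critical}
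	Let $\beta\ge4$ and let $\psi$ satisfy $u^2\psi''(u)=h(u)$, where
	\[
		h(u):=80\,u^{1/\beta}\left(1+\frac\beta{1+\log(1/u)}\right).
	\]
	Then $\psi$ defines a regulariser and $d_\psi\ge\rho$.
\end{lemma}
\begin{proof}
	We have $\beta u\le h(u)\le160\beta u^{1/\beta}$. Hence $\psi$ extends
	continuously to $0$, $\psi'(0+)=-\infty$, and $d_\psi\ge\beta\kl$. Let
	$r=w/u$ and $z=\log(1/u)$. The case $r\le1$ follows from \eqref{eq:small}
	with $r_0=1$. Since $h$ is increasing,
	\[
		d_\psi(w,u)\ge h(u)(r-1-\log r)\qquad(r\ge1).
	\]
	For $r\ge2$ this is at least $80u^{1/\beta}r/7$. It then dominates
	\eqref{eq:large}, because $\log(1+v)\le\beta v^{1/\beta}$ gives
	$(1-\gamma)C_\gamma\le1/\gamma\le4/3$.

	Now let $r=1+s$ with $0\le s\le1$. Since $s-\log(1+s)\ge s^2/4$,
	\begin{equation}\label{eq:middle}
		d_\psi(w,u)\ge\frac{20\,\beta s^2e^{-z/\beta}}{1+z}.
	\end{equation}
	If $\beta s\le(1+z)/2$, Taylor's theorem gives
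	\[
		\rho(w,u)\le\tfrac12u\beta r^{\beta-2}s^2
		\le\tfrac12\beta s^2e^{(1-z)/2}.
	\]
	This is below the right-hand side of \eqref{eq:middle}, as
	$(1+z)e^{-z/4}\le2$. If $\beta s>(1+z)/2$, then $1+uf(r)\le r^\beta$ gives
	\[
		\rho(w,u)\le\frac43s\le\frac83\cdot\frac{\beta s^2}{1+z}.
	\]
	In this case $z<2\beta$, and $20e^{-2}>8/3$ finishes the proof.
\end{proof}

The last construction attaches a complement to every regular entropy. Note
that the function $N$ in \eqref{eq:N} is increasing and log-concave, with
\begin{equation}\label{eq:growth}
	N(0)=1,\qquad N(z+v)\le e^{\gamma v}N(z)\quad(z,v\ge0),
\end{equation}
because $\Lambda$ is convex and has slope at least $1/\gamma$.

\begin{lemma}\label{lem:general}
	Let $\Phi$ be $(\gamma,\tau)$-regular, and let $\psi_0$ satisfy
	$u\psi_0''(u)=N(\log(1/u))$ and $\psi_0(0)=0$. Then
	$\psi=\beta e^\beta\psi_0$ defines a regulariser that complements $\Phi$.
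\end{lemma}
\begin{proof}
	By \eqref{eq:growth}, $1/u\le\psi_0''(u)\le u^{-1-\gamma}$. So $\psi_0$
	defines a regulariser, and $d_{\psi_0}\ge\kl$.

	Extend $\Lambda$ by $\Lambda(t)=t/\gamma$ for $t<0$, and put
	\[
		\kappa(y,w):=\int_w^y\Lambda(\log(v/w))\,dv\qquad(w>0),
	\]
	with $\kappa(0,0)=0$ and $\kappa(y,0)=\infty$ for $y>0$. This is the closed
	perspective of the convex function $r\mapsto\int_1^r\Lambda(\log v)\,dv$, so
	it is jointly convex and lower semicontinuous. Since $\sigma$ is
	nondecreasing and at least $1/\gamma$,
	\[
		\phi'(v)-\phi'(w)\ge\Lambda(\log(v/w))\ge\tfrac1\gamma\log(v/w)
		\qquad(w\le v\le1),
	\]
	and the reverse inequalities hold for $v\le w$. Integrating gives
	$\kl/\gamma\le\kappa\le d_\phi$. We take
	$K(\xi,\nu)=\sum_\theta\kappa(\xi_\theta,\nu_\theta)$. It remains to show
	that
	\[
		g(y):=\kl(y,u)-\kappa(y,w)\le\beta e^\beta d_{\psi_0}(w,u)
		\qquad(y,w\in[0,1],\ u\in(0,1]).
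	\]

	Suppose $w\le eu$. The maximum of $\kl(y,u)-\kl(y,w)/\gamma$ over $y\ge0$ is
	attained at $y=u(w/u)^\beta$ and equals $uf(w/u)/(\beta-1)$. Now apply
	\eqref{eq:small} with $r_0=e$.

	Suppose instead that $b:=\log(w/u)>1$, and let $z=\log(1/u)\ge b$. With
	$t=\log(y/w)$ we have
	\[
		g'(y)=\log(y/u)-\Lambda(t)=b+t-\Lambda(t).
	\]
	This is positive for $y<w$, so we may assume $w\le y\le1$. On that interval
	$g'\le b$ and $g'\le z-\Lambda(t)$. Thus, for $0<v<b$, the inequality
	$g'(y)>v$ forces $y<wN(z-v)$. Since $g(w)\le wb$, integration over these
	level sets gives
	\[
		g(y)\le wb+\int_0^b\bigl(wN(z-v)-w\bigr)\,dv=w\int_0^bN(z-v)\,dv.
	\]
	On the other hand,
	\[
		d_{\psi_0}(w,u)=w\int_0^b(1-e^{v-b})N(z-v)\,dv
		\ge\frac we\int_0^bN(z-v)\,dv.
	\]
	The last step is Chebyshev's integral inequality: both factors decrease in
	$v$, and the first has mean $1-(1-e^{-b})/b\ge1/e$ on $[0,b]$. Finally,
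	$\beta e^\beta\ge e$.
\end{proof}

\section{The Two-Entropy Aggregating Algorithm}

The player predicts as the classical aggregating algorithm does, but updates
its mixture with the complementary entropy.

\begin{definition}\label{def:algorithm}
	Let $\ell$ be $1$-mixable and let $\Psi$ complement $\Phi$ through $K$. The
	\emph{two-entropy aggregating algorithm} starts from a prior
	$\mu^0=\pi\in\ri\DT$. In round $t$ it plays a prediction $p^t$ such that
	\[
		\ell_x(p^t)\le-\log\sum_\theta\mu^{t-1}_\theta e^{-\ell_x(p^t_\theta)}
		\qquad\text{for all }x\in X.
	\]
	After the outcome it sets
	$m_t(\nu):=\min_{\xi\in\DT}\inner{\xi,\alpha^t}+K(\xi,\nu)$ and chooses
	\begin{equation}\label{eq:update}
		\mu^t\in\argmin_{\nu\in\DT}\ m_t(\nu)+D_\Psi(\nu,\mu^{t-1}).
	\end{equation}
\end{definition}

When $K=\KL/\gamma$, the function $m_t$ is \eqref{eq:tempered}. Replacing $m_t$
by the linear function $\inner{\cdot,\alpha^t}$ would give the update of
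\citet{Reid2014}.

\begin{lemma}\label{lem:regret}
	The algorithm is well defined, and for all $T$ and all $\nu\in\ri\DT$,
	\[
		\sum_{t=1}^T\ell_{x^t}(p^t)
		\le\sum_{t=1}^TM_\Phi(\nu,\alpha^t)+D_\Psi(\nu,\pi).
	\]
\end{lemma}
\begin{proof}
	The function $m_t$ is finite, convex and lower semicontinuous on $\DT$, so
	\eqref{eq:update} has a minimiser. Along a segment from a boundary point
	into $\ri\DT$, the function $m_t$ increases at most linearly while $\Psi$
	has initial slope $-\infty$. Hence $\mu^t\in\ri\DT$.

	Let $\xi$ attain $m_t(\mu^t)$. By \eqref{eq:M} and \eqref{eq:tempered} for
	the entropy $-H$, followed by \eqref{eq:triangle},
	\[
		\ell_{x^t}(p^t)\le\inner{\xi,\alpha^t}+\KL(\xi,\mu^{t-1})
		\le m_t(\mu^t)+D_\Psi(\mu^t,\mu^{t-1}).
	\]
	Optimality of $\mu^t$ and convexity of $m_t$ give
	\begin{align*}
		m_t(\mu^t)-m_t(\nu)
		&\le\inner{\nabla\Psi(\mu^t)-\nabla\Psi(\mu^{t-1}),\nu-\mu^t}\\
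		&=D_\Psi(\nu,\mu^{t-1})-D_\Psi(\nu,\mu^t)-D_\Psi(\mu^t,\mu^{t-1}).
	\end{align*}
	Add the two displays, use $m_t(\nu)\le M_\Phi(\nu,\alpha^t)$, and sum over
	$t$.
\end{proof}

If $\pi$ is uniform and $\psi(0)=0$, then symmetry and convexity give
\begin{equation}\label{eq:range}
	D_\Psi(\nu,\pi)=\Psi(\nu)-\Psi(\pi)\le\psi(1)-k\psi(1/k).
\end{equation}

All the lower bounds come from the following form of Shtarkov's argument.

\begin{lemma}\label{lem:shtarkov}
	In the binary log loss game, fix a prediction rule for the experts and a
	bounded stopping rule, both depending only on past outcomes. For each
	terminal outcome sequence $\mathbf x$ let
	$V(\mathbf x):=\sup_\nu\prod_te^{-M_\Phi(\nu,\alpha^t)}$. Then
	$R_k(\Phi)\ge\log\sum_{\mathbf x}V(\mathbf x)$.
\end{lemma}
\begin{proof}
	The player's predictions define a probability distribution $P$ on terminal
	sequences. Regret at most $R$ implies $V(\mathbf x)\le e^RP(\mathbf x)$ for
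	each $\mathbf x$. Sum over $\mathbf x$.
\end{proof}

We identify a prediction with the probability it gives to the outcome $1$. The
predictions $0$ and $1$ stand for $\varepsilon$ and $1-\varepsilon$ with
$\varepsilon\to0$. Each sum is finite and each estimate below is continuous in
this limit. In most of our constructions all experts agree except for one,
whom we call the \emph{dissenter}.

\subsection{The proof of Theorem~\ref{thm:main}}

\begin{proof}
	By Lemmas~\ref{lem:renyi} and~\ref{lem:tsallis}, the regulariser of
	Lemma~\ref{lem:tsallis} complements $\Phi$. Run the algorithm from the
	uniform prior. Lemma~\ref{lem:regret} and \eqref{eq:range} bound the regret
	by
	\[
		\psi(1)-k\psi(1/k)=\frac{C_\gamma}{1-\delta}(k^\gamma-1)
		+\beta\Bigl(\frac\beta\delta\Bigr)^\beta\log k.\qedhere
	\]
\end{proof}

The proof also has a reading in terms of portfolios. Regard
$Y^t_\theta=e^{-\alpha^t_\theta}$ as the return of asset $\theta$. An investor
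who holds $\mu^{t-1}$ in period $t$ has, at all times, at least a constant
fraction of
$\sup_\nu\prod_t\bigl(\sum_\theta\nu_\theta(Y^t_\theta)^\gamma\bigr)^{1/\gamma}$.
So power means of every order $\gamma<1$ can be matched up to a constant
factor, although the arithmetic mean cannot.

\subsection{The proof of Theorem~\ref{thm:sharp}}

Here $\Phi=-H/\gamma$. Formula \eqref{eq:tempered} is continuous in $\nu$, so we
may use mixtures on the boundary of $\DT$. Suppose that the dissenter has weight
$w$ and gives the outcome probability $q$, while the other experts give it
probability $p$. Then
\begin{equation}\label{eq:dissent}
	e^{-M_\Phi(\nu,\alpha)}=\bigl((1-w)p^\gamma+wq^\gamma\bigr)^{1/\gamma}
	\ge p^{1-w}q^w\ge p\,q^w.
\end{equation}

\begin{proof}[Proof of (a)]
	For the upper bound, let $k\to\infty$ and then $\delta\to0$ in
	Theorem~\ref{thm:main}.

	For the lower bound, let $\zeta>0$ attain the maximum in the definition of
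	$C_\gamma$. Put $a:=\log(1+\zeta)/(\beta-1)$ and
	$c:=(1-\gamma)C_\gamma=a\zeta^{\gamma-1}$. Then
	\begin{equation}\label{eq:identities}
		(1+\zeta)^{1/\gamma}e^{-a}=1+\zeta,\qquad
		(a/\zeta)^{1/\gamma}=c^{1/\gamma}/\zeta,\qquad
		\gamma a(1+\zeta)=\zeta,
	\end{equation}
	where the last identity is the first-order condition for $\zeta$. Fix
	$\omega\in(0,1)$ and let $k$ be large. Set $L:=c(k/\omega)^\gamma$ and
	$q:=1-e^{-1/k}$, and for $1\le j\le k^3$ set
	\[
		w_j:=\frac a{L+j/k},\qquad
		p_j:=q\,(w_j/\zeta)^{1/\gamma},\qquad
		P_j:=\prod_{i<j}(1-p_i).
	\]

	The game has one stage for each $\theta=2,\dots,k$. In round $j$ of stage
	$\theta$, expert $\theta$ predicts $q$ and all the others predict $p_j$. The
	stage ends at the first outcome $1$, or after $k^3$ rounds. Its
	\emph{result} $j_\theta$ is the round in which the $1$ occurs, or $\infty$ if
	none does. Put $w_\infty:=0$ and $W:=\sum_{\theta\ge2}w_{j_\theta}$. If
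	$W\le1$, we use the frozen mixture with $\nu_\theta=w_{j_\theta}$ for
	$\theta\ge2$ and $\nu_1=1-W$.

	Consider a stage with result $j<\infty$. By \eqref{eq:dissent}, its first
	$j-1$ rounds contribute to $V$ a factor of at least
	$P_je^{-w_jj/k}=P_je^{-a}e^{Lw_j}$. Its last round contributes
	$p_j(1-w_j+\zeta)^{1/\gamma}$. So a stage with any result $j$ contributes at
	least $g_je^{Lw_j}$, where
	\[
		g_j:=P_jp_j(1+\zeta-w_j)^{1/\gamma}e^{-a}\quad(j<\infty),
		\qquad
		g_\infty:=1-\sum_{j\le k^3}P_jp_j.
	\]
	Let $G$ be the sum of all the $g_j$, including $g_\infty$, and draw the
	results independently with probabilities $g_j/G$. Then
	\begin{equation}\label{eq:tilt}
		\sum_{\mathbf x}V(\mathbf x)\ge
		G^{k-1}\,\mathbb E\bigl[e^{LW}\mathbf 1\{W\le1\}\bigr].
	\end{equation}

	As $k\to\infty$ we have $q\sim1/k$, $L\to\infty$ and $L/k\to0$. Comparing
	monotone sums with integrals and using \eqref{eq:identities},
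	\begin{align*}
		\zeta\sum_{j\le k^3}p_j
		&\sim c^{1/\gamma}\int_L^\infty v^{-1/\gamma}\,dv
		=\frac{\omega(\beta-1)L}k,\\
		(1+\zeta)\sum_{j\le k^3}p_jw_j
		&\sim\frac{(1+\zeta)a}\zeta\,c^{1/\gamma}
			\int_L^\infty v^{-1-1/\gamma}\,dv
		=\frac\omega k.
	\end{align*}
	In particular $P_j\to1$ uniformly in $j$. Also $w_j\le a/L\to0$, so
	$g_j=(1+\zeta+o(1))P_jp_j$ uniformly in $j<\infty$. It follows that
	\[
		G=1+(1+o(1))\frac{\omega(\beta-1)L}k,\qquad
		\mathbb EW\to\omega,\qquad
		\operatorname{Var}W\le\frac aL\,\mathbb EW\to0.
	\]
	Thus $W\to\omega<1$ in probability. By \eqref{eq:tilt} and
	Lemma~\ref{lem:shtarkov},
	\[
		R_k(\Phi)\ge\omega(\beta-1)L+\omega L-o(L)
		=(\omega^{1-\gamma}C_\gamma-o(1))\,k^\gamma.
	\]
	Now let $\omega\to1$.
\end{proof}

\begin{proof}[Proof of (b)]
	For the lower bound we again use one stage for each $\theta\ge2$. The
	dissenter $\theta$ now predicts $1$ and the others predict $0$. A stage ends
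	at the first outcome $1$, or after $n$ rounds. If all results satisfy
	$k\le j_\theta\le n$, take $\nu_\theta=1/j_\theta$ for $\theta\ge2$ and give
	the remaining weight to expert $1$. A stage with result $j$ contributes
	$\bigl((1-1/j)^{j-1}/j\bigr)^{1/\gamma}\ge(ej)^{-1/\gamma}$. Letting
	$n\to\infty$ in Lemma~\ref{lem:shtarkov} gives
	\[
		R_k(\Phi)\ge(k-1)\log\sum_{j\ge k}(ej)^{-1/\gamma}
		\ge(k-1)\left[\log(\beta-1)-\frac1\gamma-\frac{\log k}{\beta-1}\right],
	\]
	which is $(k-1)\log\beta-O(1)$.

	For the upper bound let $\beta\ge36k^4$ and $n=\lceil\beta\rceil$, and take
	$\psi$ from Lemma~\ref{lem:critical}. Consider the grid of at most $2n+1$
	points
	\[
		e^{-\beta j^2/n^2}\quad(0\le j\le n),
		\qquad
		e^{-\beta}(j/n)^\beta\quad(1\le j\le n).
	\]
	Given $w\in[0,1]$, let $u$ be the least grid point with $u\ge w$. We claim
	that
	\begin{equation}\label{eq:grid}
		d_\psi(w,u)\le1080,\qquad u-w\le3/\sqrt\beta.
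	\end{equation}
	If $w\ge e^{-\beta}$, let $z=\log(1/u)\le\beta$. The spacing of the grid
	gives
	\[
		\log(u/w)\le2\sqrt{z/\beta}+1/\beta\le3\sqrt{(1+z)/\beta}.
	\]
	Since $h$ is increasing, $d_\psi(w,u)\le\frac12h(u)\log^2(u/w)$. Together
	with $h(u)\le240\beta/(1+z)$ and $u-w\le e^{-z}\log(u/w)$, this gives
	\eqref{eq:grid}. If $w<e^{-\beta}$, then $u\le e^{-\beta}\le3/\sqrt\beta$ and
	\[
		d_\psi(w,u)\le\int_w^u\frac{h(v)}v\,dv
		\le160\beta\,(u^{1/\beta}-w^{1/\beta})\le160.
	\]

	Given $\nu\in\DT$, choose $\theta^*$ with $\nu_{\theta^*}\ge1/k$. Round
	every other coordinate up to the grid, and adjust coordinate $\theta^*$ so
	that the sum is $1$. Call the result $\pi$. Coordinate $\theta^*$ falls by
	at most $3k/\sqrt\beta\le1/(2k)$, so $\pi\in\ri\DT$. On $[1/(2k),1]$ we have
	$\psi''\le640\beta k^2$. With \eqref{eq:grid}, this gives
	$D_\Psi(\nu,\pi)=O(k^4)$, uniformly in $\beta$.

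	At most $k(2n+1)^{k-1}$ priors arise in this way. Run one copy of the
	algorithm from each, and combine their predictions with the classical
	aggregating algorithm. Its regret to each copy is at most the logarithm of
	the number of copies \citep{Vovk1998}. By Lemma~\ref{lem:regret}, the total
	regret is at most $(k-1)\log\beta+O(k^4)$.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:general}}

\begin{proof}
	Write $J:=\int_0^{\log k}N(z)\,dz$. For $\psi_0$ as in
	Lemma~\ref{lem:general}, the bound \eqref{eq:growth} gives
	\begin{align*}
		\psi_0(1)-k\psi_0(1/k)
		&=\int_0^1\bigl(\psi_0'(u)-\psi_0'(u/k)\bigr)\,du\\
		&=\int_0^1\!\int_0^{\log k}N\bigl(z+\log(1/u)\bigr)\,dz\,du
		\le\beta J.
	\end{align*}
	Lemma~\ref{lem:regret} and \eqref{eq:range} therefore give
	$R_k(\Phi)\le\beta^2e^\beta J$.

	We turn to the lower bound. First, $R_k(\Phi)\ge\log k$. This follows from
	Lemma~\ref{lem:shtarkov} when the experts predict $k$ distinct binary
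	strings with certainty, because the benchmark is at most the loss of the
	best expert.

	Next fix an integer $m\ge1$ and play $km$ rounds, with each expert the
	dissenter in $m$ of them. The dissenter predicts $1/2$ and the others
	predict $0$. There are $\binom{km}m\ge k^m$ outcome sequences with exactly
	$m$ ones. For such a sequence, let $\hat\nu$ be the empirical distribution
	of the dissenter over the rounds with outcome $1$, and let $\nu\in\ri\DT$.

	In rounds with outcome $0$, take $\xi=\nu$ in \eqref{eq:M}. These rounds
	cost at most $m\log2$ in total. In rounds with outcome $1$, take $\xi$ to be
	the unit mass on the dissenter. These rounds cost at most
	\[
		m\log2+m\bigl[\phi(1)-\Phi(\hat\nu)+D_\Phi(\hat\nu,\nu)\bigr].
	\]
	As $\nu\to\hat\nu$ the divergence tends to $0$, since $u\phi'(u)\to0$ as
	$u\to0$. As $\hat\nu$ has at most $m$ atoms, Jensen's inequality gives
	$\Phi(\hat\nu)\ge m\phi(1/m)$. So Lemma~\ref{lem:shtarkov} yields
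	\begin{equation}\label{eq:race}
		R_k(\Phi)\ge m\bigl[\log(k/4)-E_m\bigr],
		\qquad E_m:=\phi(1)-m\phi(1/m).
	\end{equation}
	Put $B:=e^{1/(1-\tau)}$. The two monotonicity conditions on $\sigma$ give
	\begin{align*}
		E_m&=\int_0^1\bigl(\phi'(u)-\phi'(u/m)\bigr)\,du
		\le\int_0^\infty\Lambda(\log m+v)\,e^{-v}\,dv\\
		&=\Lambda(\log m)+\int_0^\infty\sigma(\log m+v)\,e^{-v}\,dv\\
		&\le\Lambda(\log m)+\frac{\sigma(\log m)}{1-\tau}
		\le\Lambda(\log(Bm)).
	\end{align*}

	If $k<8$, then $J\le8$ and $R_k(\Phi)\ge\log2$, so we are done. Otherwise let
	$Z:=\log(k/4)\ge\log2$. We claim that
	\begin{equation}\label{eq:rectangle}
		R_k(\Phi)\ge\frac{(Z-z)N(z)}{2B}\qquad(0\le z\le Z).
	\end{equation}
	If $N(z)\ge B$, take $m=\lfloor N(z)/B\rfloor$ in \eqref{eq:race}, so that
	$E_m\le z$. If $N(z)<B$, use $R_k(\Phi)\ge\log k$.

	Let $z_0\ge0$ be least with $N(z_0)\ge N(Z)/e$, and let $d=Z-z_0>0$.
	Log-concavity gives $N(Z-v)\le N(Z)e^{-v/d}$ for $d<v\le Z$. Hence, by
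	\eqref{eq:rectangle},
	\[
		\int_0^ZN\le(1+1/e)\,d\,N(Z)\le(e+1)\,d\,N(z_0)\le2(e+1)B\,R_k(\Phi).
	\]
	Finally, \eqref{eq:growth} gives $\int_Z^{\log k}N\le4N(Z)\log4$ and
	$\int_0^ZN\ge\frac12N(Z)\log2$. So $J\le17\int_0^ZN$, which completes the
	proof.
\end{proof}

\section{Future Work}

Three questions are left open by these results.

\subsection*{A single formula in $k$ and $\gamma$}

Theorem~\ref{thm:sharp} treats the two limits separately. The orders of growth
in both, and the value $\log k$ for the best expert, are consistent with
\[
	R_k(-H/\gamma)\asymp
	k\log\left(1+\frac{k^\gamma-1}{\gamma(1-\gamma)k}\right)
\]
holding with absolute constants. We have not proved this.

\subsection*{Entropies with no slack}

Theorem~\ref{thm:main} does not cover entropies for which $\Phi+H$ is convex but
$\gamma\Phi+H$ is not convex for any $\gamma<1$. For $\Phi=-H$ the regret is
unbounded. If the curvature of $\Phi$ meets that of $-H$ only in some
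directions, or only at the boundary of the simplex, we do not know the general
answer. In particular, does $R_k(\Phi)<\infty$ imply that \eqref{eq:triangle}
holds for some entropy $\Psi$, not necessarily separable?

\subsection*{Other losses}

Our lower bounds use rounds in which the dissenter beats the other experts by a
very large amount. Bounded losses do not allow this, and the results on
$Q$-aggregation suggest that their regret is logarithmic in $k$. It would be
interesting to find which property of an unbounded loss determines its place
between $\log k$ and $k^\gamma$.

\end{document}
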